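# A SHORT CONVERGENCE PROOF FOR MISSPECIFIED VALUE ITERATION: ASYMPTOTICS AND ERROR ANALYSIS FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main convergence theorem of Jiang and Shanbhag (2015), in which value iteration is run on a finite Markov Decision Process (MDP) while stochastic gradient steps learn its transition matrix and cost parameter. Our contributions are as follows: (1) We show that a single scalar, which dominates the squared value and parameter errors, obeys an inequality of the same form as that for one stochastic gradient step; (2) One induction then gives a mean-squared error of $\mathcal{O}(1/K)$ for all iterates after $K$ steps, which implies the original rate; and (3) Summing the same inequality gives almost sure convergence. The proof invokes no convergence theorem for martingales or stochastic approximation, and the value recursion is never unrolled.

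## 1 INTRODUCTION

Value iteration, which goes back to Bellman (1957), solves a discounted Markov decision process (MDP) by repeatedly applying an operator built from the costs and transition probabilities. When these must be estimated from a stream of data, one may apply at each step the operator built from the latest estimates. This paper gives a short and self-contained analysis of that scheme.

Let $\mathscr{S}$ and $\mathscr{A}$ be finite sets of states and actions, and let $\gamma\in[0,1)$ be the discount factor. Let $\mathscr{P}$ be the set of transition arrays $\mathbb{P}(s'\mid s,a)$, regarded as vectors. The cost $C(s,a;\psi)$ depends on a parameter $\psi$ in a closed convex set $\Psi\subseteq\mathbb{R}^m$. The true model $x^*=(\mathbb{P}^*,\psi^*)$ is accessible only through two learning problems:

$$\mathbb{P}^*\in\operatorname*{argmin}_{\mathbb{P}\in\mathscr{P}}\ g(\mathbb{P}),\qquad \psi^*\in\operatorname*{argmin}_{\psi\in\Psi}\ R(\psi),$$

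where $g(\mathbb{P})\triangleq\mathbb{E}[g(\mathbb{P};\eta)]$ and $R(\psi)\triangleq\mathbb{E}[R(\psi;\xi)]$. Each model $x=(\mathbb{P},\psi)$ in $X\triangleq\mathscr{P}\times\Psi$ has a Bellman operator

$$\mathscr{M}_xv(s)\triangleq\max_{a\in\mathscr{A}}\Big\{C(s,a;\psi)+\gamma\sum_{s'\in\mathscr{S}}\mathbb{P}(s'\mid s,a)v(s')\Big\},$$

and we seek the value function $v^*$, defined by $v^*=\mathscr{M}_{x^*}v^*$. Nothing below changes if the maximum is replaced by a minimum.

Value iteration with converging parameters was studied by Federgruen and Schweitzer (1981) and was applied to adaptive control by Hernández-Lerma and Marcus (1985). Jiang and Shanbhag (2015) generate the parameters by projected stochastic gradient steps. Their main result (Proposition 1 there) asserts almost sure (a.s.) convergence and an expected error of $\mathcal{O}(1/k^{1/2-\alpha})$ for $0<\alpha<1/2$.

Their proof, like the shortest one we can assemble from the literature, analyzes learning first and computation afterwards. Beyond one-step estimates, this route needs four limiting arguments:

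(i) *A rate for the parameters,* obtained by induction (Chung 1954; Nemirovski, Juditsky, Lan, and Shapiro 2009).

(ii) *Almost sure convergence of the parameters,* usually obtained from the supermartingale theorem of Robbins and Siegmund (1971).

(iii) *A transfer of almost sure convergence* from the parameters to the values.

(iv) *A transfer of the rate* from the parameters to the values.

Jiang and Shanbhag take (i) and (ii) as known, and prove (iii) and (iv) by unrolling the value recursion and splitting the resulting sums. The transfers can be written more economically, but that leaves all four arguments in place.

**One error measure for learning and computation:** We keep the induction in (i) and dispense with (ii)–(iv) as separate results. If $d_k$ is the parameter error and $e_k$ is the value error in suitable units, we follow the quantity

$$W_k=d_k^2+\big(\max\{e_k-d_k,0\}\big)^2.$$

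A Bellman step contracts the excess of $e_k$ over $d_k$, and a learning step raises it by at most the distance moved. As a result, $W_k$ satisfies the same kind of inequality as $d_k^2$, and the induction covers parameters and values together. The rate then makes the increases of $W_k$ summable in expectation, which gives almost sure convergence.

Several ingredients have precedents. Adding a squared tracking error to a squared parameter error is customary in two-time-scale stochastic approximation (cf. Doan 2023; Chandak, Haque, and Bambos 2025). There one tracks the fixed point of the current operator and needs that point to be Lipschitz in the parameter; the scalar excess makes this unnecessary. Chandak (2026) also handles a nonsmooth norm by squaring a pathwise inequality. Deducing almost sure convergence from decaying second moments and small increments is an old idea in the theory of strong laws (Davenport, Erdős, and LeVeque 1963; Lyons 1988). Our contribution is the choice of $W_k$ and the resulting proof, which we have not seen elsewhere.

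Section 2 contains the complete proof. Section 3 comments on the hypotheses and on the sharpness of the rate.

## 2 MISSPECIFIED VALUE ITERATION

We first state the scheme and its assumptions. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\Pi$ is Euclidean projection. We write $x_k\triangleq(\widetilde{\mathbb{P}}_k,\widetilde\psi_k)$ and $d_k\triangleq\|x_k-x^*\|$.

> **Algorithm I: Misspecified Value Iteration** (Jiang and Shanbhag 2015).
>
> Fix $\tilde v^0:\mathscr{S}\to\mathbb{R}$, $x_0\in X$ and $\alpha_0,\beta_0>0$, and set $k=0$.
>
> **Step 1:** Draw $\eta_k$ and $\xi_k$, and compute
>
> $$\tilde v^{k+1}:=\mathscr{M}_{x_k}\tilde v^k,\qquad\text{(Computation)}$$
>
> $$\widetilde{\mathbb{P}}_{k+1}:=\Pi_{\mathscr{P}}\big(\widetilde{\mathbb{P}}_k-\alpha_k\nabla g(\widetilde{\mathbb{P}}_k;\eta_k)\big),\qquad(\text{Learning-}\mathbb{P})$$
>
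> $$\widetilde\psi_{k+1}:=\Pi_\Psi\big(\widetilde\psi_k-\beta_k\nabla R(\widetilde\psi_k;\xi_k)\big).\qquad(\text{Learning-}\psi)$$
>
> **Step 2:** Increase $k$ by one and return to Step 1.

**Assumption 1**

(a) The functions $g$ and $R$ are strongly convex on $\mathscr{P}$ and $\Psi$, with constants $\mu_g$ and $\mu_R$.

(b) For $k\ge1$, $\alpha_k=\theta_1/k$ and $\beta_k=\theta_2/k$, where $\mu\triangleq\min\{\theta_1\mu_g,\theta_2\mu_R\}>1/2$.

(c) For every $s$ and $a$, the function $C(s,a;\cdot)$ is Lipschitz with constant $L_C>0$.

(d) The two sampled gradients at step $k$ are unbiased given the past. Their second moments are at most a fixed multiple of $1+\mathbb{E}[d_k^2]$.

Conditions (a)–(c) are the stated hypotheses of the original theorem. That theorem leaves its sampling hypothesis implicit in a rate estimate quoted from Shapiro, Dentcheva, and Ruszczyński (2009), which requires unbiased gradients with uniformly bounded second moments. Condition (d) is weaker than this.

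With $G_k\triangleq\big(\theta_1\nabla g(\widetilde{\mathbb{P}}_k;\eta_k),\,\theta_2\nabla R(\widetilde\psi_k;\xi_k)\big)$, the two learning updates become

$$x_{k+1}=\Pi_X(x_k-G_k/k),\qquad k\ge1.\tag{1}$$

Since projection is nonexpansive, (d) shows successively that every $d_k$ and $G_k$ is square integrable. Strong convexity and the optimality of $\psi^*$ give, for $\psi\in\Psi$,

$$\langle\nabla R(\psi),\psi-\psi^*\rangle\ge\langle\nabla R(\psi^*),\psi-\psi^*\rangle+\mu_R\|\psi-\psi^*\|^2\ge\mu_R\|\psi-\psi^*\|^2,$$

and likewise for $g$. Hence (d) yields a constant $M$ such that

$$\mathbb{E}[\langle G_k,x_k-x^*\rangle]\ge\mu\,\mathbb{E}[d_k^2]\qquad\text{and}\qquad\mathbb{E}[\|G_k\|^2]\le M(1+\mathbb{E}[d_k^2]).\tag{2}$$

Next, let $A\triangleq(L_C+\|v^*\|)/(1-\gamma)$ and define

$$e_k\triangleq\frac{\|\tilde v^k-v^*\|_\infty}{A},\qquad t_k\triangleq\max\{e_k-d_k,0\},\qquad W_k\triangleq d_k^2+t_k^2.$$

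Our first lemma is the familiar perturbation bound for a Bellman step, expressed in these units. It shows in particular that each $e_k$ is square integrable.

**Lemma 1 (One Bellman step)** Under Assumption 1, $e_{k+1}\le\gamma e_k+(1-\gamma)d_k$ for all $k\ge0$.

*Proof.* For fixed $s$ and $a$, the expressions maximized in $\mathscr{M}_{x_k}\tilde v^k(s)$ and $\mathscr{M}_{x^*}v^*(s)$ differ by

$$\big[C(s,a;\widetilde\psi_k)-C(s,a;\psi^*)\big]+\gamma\big\langle(\widetilde{\mathbb{P}}_k-\mathbb{P}^*)(\cdot\mid s,a),\,v^*\big\rangle+\gamma\big\langle\widetilde{\mathbb{P}}_k(\cdot\mid s,a),\,\tilde v^k-v^*\big\rangle.$$

In absolute value, these terms are at most $L_Cd_k$, $\|v^*\|d_k$ and $\gamma Ae_k$. The maxima over $a$ therefore differ by at most $(1-\gamma)Ad_k+\gamma Ae_k$. Dividing by $A$ proves the claim. ∎

The next lemma is the inequality from which the whole theorem follows.

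**Lemma 2 (One step of the joint scheme)** Under Assumption 1, on every sample path and for all $k\ge1$,

$$W_{k+1}\le d_k^2+\gamma t_k^2-\frac2k\langle G_k,x_k-x^*\rangle+\frac{2\|G_k\|^2}{(1-\gamma)k^2}.\tag{3}$$

*Proof.* Let $h\triangleq\|G_k\|/k$. The projection in (1) is nonexpansive and fixes both $x^*$ and $x_k$, so

$$d_{k+1}^2\le d_k^2-\frac2k\langle G_k,x_k-x^*\rangle+h^2\qquad\text{and}\qquad d_k-d_{k+1}\le\|x_{k+1}-x_k\|\le h.$$

By Lemma 1, $e_{k+1}-d_{k+1}\le\gamma(e_k-d_k)+(d_k-d_{k+1})\le\gamma t_k+h$. The last expression is nonnegative, so it also bounds $t_{k+1}$. By convexity of the square,

$$t_{k+1}^2\le\Big(\gamma t_k+(1-\gamma)\frac{h}{1-\gamma}\Big)^2\le\gamma t_k^2+\frac{h^2}{1-\gamma}.$$

Adding the bounds on $d_{k+1}^2$ and $t_{k+1}^2$ gives (3). ∎

We now obtain the rate by taking expectations in (3), and almost sure convergence by summing it.

**Proposition 1 (Convergence of misspecified value iteration)** Under Assumption 1, the iterates of Algorithm I satisfy the following:

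(i) $\tilde v^k\to v^*$, $\widetilde{\mathbb{P}}_k\to\mathbb{P}^*$ and $\widetilde\psi_k\to\psi^*$ a.s. as $k\to\infty$.

(ii) There is a constant $\Lambda$ such that, for all $k\ge1$,

$$\mathbb{E}\big[\|\tilde v^k-v^*\|_\infty^2+\|x_k-x^*\|^2\big]\le\frac{\Lambda}{k},\qquad\text{and hence}\qquad\mathbb{E}\big[\|\tilde v^k-v^*\|_\infty\big]\le\sqrt{\frac{\Lambda}{k}}.$$

*Proof.* Since $e_k\le d_k+t_k$, we have $\|\tilde v^k-v^*\|_\infty^2+d_k^2\le(2A^2+1)W_k$. It thus suffices to show that $\mathbb{E}[W_k]\le Q/k$ for some $Q$ and that $W_k\to0$ a.s. We start with the rate.

**(ii)** Let $B\triangleq2M/(1-\gamma)$. By (2) and (3),

$$\mathbb{E}[W_{k+1}]\le\Big(1-\frac{2\mu}{k}+\frac{B}{k^2}\Big)\mathbb{E}[d_k^2]+\gamma\,\mathbb{E}[t_k^2]+\frac{B}{k^2}.$$

Fix $c\in(1,2\mu)$ and an integer $k_0\ge c$ such that both coefficients on the right are at most $1-c/k$ for $k\ge k_0$. Choose $Q\ge B/(c-1)$ so that $\mathbb{E}[W_k]\le Q/k$ for $1\le k\le k_0$. If this bound holds at some $k\ge k_0$, then

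$$\mathbb{E}[W_{k+1}]\le\Big(1-\frac ck\Big)\frac Qk+\frac{(c-1)Q}{k^2}=\frac{(k-1)Q}{k^2}\le\frac{Q}{k+1}.$$

By induction, it holds for all $k\ge1$.

**(i)** By (3), $W_{k+1}\le W_k+\Delta_k$, where

$$\Delta_k\triangleq\frac{2d_k\|G_k\|}{k}+\frac{2\|G_k\|^2}{(1-\gamma)k^2}\ge0.$$

We have $\mathbb{E}[d_k^2]\le Q/k$ and, by (2), $\mathbb{E}[\|G_k\|^2]\le M(1+Q)$. The Cauchy–Schwarz inequality then gives $\mathbb{E}[\Delta_k]=\mathcal{O}(k^{-3/2})$. Consequently, for every $k\ge1$,

$$\mathbb{E}\Big[\limsup_{j\to\infty}W_j\Big]\le\mathbb{E}\Big[W_k+\sum_{j\ge k}\Delta_j\Big]=\mathcal{O}(k^{-1/2}).$$

The left side does not depend on $k$, so it is zero. As $W_j\ge0$, it follows that $W_j\to0$ a.s. ∎

**Remark (The original form of the bound)** Jiang and Shanbhag express their rate, for $k\ge1$, as

$$\mathbb{E}[\|\tilde v^{k+1}-v^*\|_\infty]\le\gamma^k\|\tilde v^0-v^*\|_\infty+\sum_{j=1}^k\frac{\gamma^{j-1}\lambda\|v^*\|_\infty}{\sqrt{k-j+1}}=\mathcal{O}\Big(\frac1{k^{1/2-\alpha}}\Big)\tag{4}$$

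for some constant $\lambda$. (Their statement prints $k-j-1$, while their proof has the intended $k-j+1$.) If $v^*\ne0$, take $\lambda=\sqrt\Lambda/\|v^*\|_\infty$. By Proposition 1(ii), the term $j=1$ alone then bounds the left side. The middle expression is itself $\mathcal{O}(k^{-1/2})$, because $k-j+1\ge k/j$ and $\sum_j\sqrt j\,\gamma^{j-1}<\infty$.

If $v^*=0$, the same reasoning proves (4) with $\sqrt\Lambda$ in place of $\lambda\|v^*\|_\infty$. The example below shows that (4) needs such a correction in this case.

## 3 FINAL COMMENTS AND CONCLUDING REMARKS

By measuring only the part of the value error that exceeds the parameter error, we have reduced the analysis of misspecified value iteration, including its learning steps, to inequality (3). We close with three comments.

First, the exponent in Proposition 1(ii) is optimal. Take one state, one action, $\gamma=0$, $\Psi=\mathbb{R}$, $C(s,a;\psi)=\psi$, $R(\psi;\xi)=\psi^2/2-\xi\psi$ and $\theta_2=1$, with independent and identically distributed samples. Then $v^*=\mathbb{E}[\xi]$ and

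$$\tilde v^{k+2}=\widetilde\psi_{k+1}=\frac{\xi_1+\dots+\xi_k}{k},\qquad k\ge1.$$

For standard normal samples, the expected error is exactly $\sqrt{2/(\pi k)}$. Here $v^*=0$, so the uncorrected bound in (4) vanishes and therefore fails. We regard the removal of $\alpha$ as a by-product, since the estimate in the Remark would also remove it from the original argument.

Second, the moment condition in Assumption 1(d) cannot simply be omitted. In the same example, let $\xi-1$ be symmetric and $p$-stable with $1<p<2$. The gradients remain unbiased, but the expected error is $k^{1/p-1}\mathbb{E}[|\xi-1|]$. This violates (4) whenever $\alpha<1/p-1/2$.

Third, apart from square integrability, the sampling mechanism enters the proof only through the two unconditional inequalities in (2). Both conclusions of Proposition 1 therefore hold for any square-integrable sequence of the form (1) that satisfies (2) with $\mu>1/2$, even if the directions $G_k$ are biased or dependent. The usual supermartingale argument requires conditional versions of these inequalities.
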